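# Location problems in the plane with quadratically many local and global optima

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct difficult instances of three location problems on which Drezner (2007) tested the "Big Triangle Small Triangle" (BTST) method. The acceleration–deceleration problem with $n$ demand points was known to have at least $n$ local minima. We show that, even with unit weights, it can have $n^2/12$ additional ones, each of inverse polynomial depth. For minima of such depth in a region of bounded size, the order $n^2$ is correct up to a factor $\log^3 n$. The Huff problem with distance exponent $\lambda>2$ can have $\lfloor n^2/4\rfloor$ nondegenerate *global* maxima when demand points may share a site. On these instances BTST needs at least order $n^2\log(1/\epsilon)$ iterations as the tolerance $\epsilon$ tends to zero, with any bounds whose error at the maxima is at least of the order of a fixed power of the triangle diameter. The Weber problem with some negative weights can also have quadratically many local minima.

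**Keywords** Planar location · Global optimization · Number of local optima · Big triangle small triangle · Lower bounds

## 1 Introduction

Drezner and Suzuki (2004) introduced the BTST method for locating one facility in the plane. It is a branch and bound procedure that uses triangles where Hansen et al. (1981) used squares. Drezner (2007) made it a general tool by deriving bounds for sums of functions of the distances, and tested them on nine problems. Blanquero and Carrizosa (2009) tightened these bounds, and Schöbel and Scholz (2010) studied bounds of higher order. Better bounds reduce the number of cells that survive near a given optimum (Du and Kearfott 1994). The gain is limited by the number of optima, about which little is known.

Drezner (2007) singles out the acceleration–deceleration problem (Drezner et al. 2009) as hard because each of its $n$ demand points is a local minimum. The Huff problem (Drezner and Drezner 2004) and the Weber problem with some negative weights (Drezner and Wesolowsky 1991) are also known to be multimodal. We know of no published superlinear lower bound on the number of optima for any of the three. Quadratic counts are familiar for covering objectives, which have jumps or kinks along circles, but these three objectives are continuously differentiable away from the demand points.

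The closest work concerns other sums. Améndola et al. (2020) obtained quadratically many modes in the plane from elongated Gaussian densities. Polyanskiy and Wu (2020) did so on the line with specially designed log-concave densities. For potentials of positive point charges in space, Edelsbrunner et al. (2026) and Arathoon et al. (2026) constructed examples with about $25n/7$ and $10n$ critical points. The latter authors cancel low order Taylor terms of a regular polygon by a small cluster and then rescale. We use the same general device, arranged so that the counts multiply.

We prove the following results.

1. The acceleration–deceleration problem with unit weights can have $n^2/12$ local minima other than the demand points, each of depth at least a constant times $n^{-16}$ (Theorem 1). In a region of bounded size there are never more than $O(n^2\log^3n)$ separate minima of such depth (Theorem 2).
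2. For every $\lambda>2$, the Huff problem can have $\lfloor n^2/4\rfloor$ nondegenerate global maxima, with about half of the demand points at one site (Theorem 3). This limits what bounds of higher order can do for BTST (Corollary 1). With distinct sites we get the same number of local maxima, all arbitrarily close in value to the optimum.
3. The Weber problem with some negative weights can have $(n^2-36)/96$ local minima when $n=12k+6$. The construction works for most analytic functions of the distance (Theorem 4).

Section 2 fixes the notation. Sections 3, 4 and 5 treat the three problems in turn. The limitations of the results are discussed in Sect. 6, and Sect. 7 concludes.

## 2 Notation and preliminary discussion

| | |
|---|---|
| $n$ | The number of demand points |
| $d_i(X)$ | The Euclidean distance from $X$ to demand point $i$ |
| $F(X)$ | The objective function $\sum_i\phi_i(d_i(X))$ |
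| $x_+$, $\{x\}$ | The positive part and the fractional part of $x$ |

A *basin of depth* $\delta>0$ is a nonempty bounded open set $U$ such that $F$ is continuous on $\overline U$ and
$$\min_{\overline U}F\le\min_{\partial U}F-\delta .$$
Every basin contains a local minimum. We count disjoint basins, so a flat valley is counted only once. A basin remains a basin under a sufficiently small uniform perturbation of $F$.

BTST, for a maximization problem with positive objective, starts from a triangulation of the feasible region. One iteration splits a triangle into four similar triangles of half the diameter. A triangle $T$ is discarded without splitting only if its upper bound $\mathrm{UB}(T)$ is at most $1+\epsilon$ times the best value found. The method stops when no triangle remains.

In Sects. 4 and 5 we identify the plane with $\mathbb C$ and use the following expansion.

**Lemma 1** *Let $R>0$, let $\psi$ be real analytic near $R^2$, and put $\chi(t)=\psi'(t)+t\psi''(t)$. For small $|z|$,*
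$$\psi(|z-R|^2)=\sum_{p,q\ge0}c_{pq}z^p\bar z^q ,$$
*where the series converges absolutely, the coefficients $c_{pq}=c_{qp}$ are real, and*
$$c_{j0}=\frac{(-R)^j\psi^{(j)}(R^2)}{j!},\qquad c_{j+1,1}=\frac{(-R)^j\chi^{(j)}(R^2)}{(j+1)!}. \tag{1}$$
*If $\omega=e^{2\pi \mathrm i/N}$, then*
$$\frac1N\sum_{l=1}^{N}\cos\frac{2\pi jl}{N}\;\psi(|z-R\omega^l|^2)=\operatorname{Re}\sum_{p-q\equiv j\ (\mathrm{mod}\ N)}c_{pq}z^p\bar z^q. \tag{2}$$

*Proof* Expand $\psi((z-R)(\bar z-R))$ in the independent variables $z,\bar z$. Its mixed second derivative is $\chi((z-R)(\bar z-R))$, which gives (1). Replacing $z$ by $z\omega^{-l}$ and summing over $l$ gives (2). □

## 3 The acceleration–deceleration distance

We choose the unit of length so that the parameter $d_0$ of the model equals 1. The problem is to minimize $F=\sum_iw_i\phi(d_i)$, where $\phi(d)=2\sqrt d$ for $d\le1$ and $\phi(d)=1+d$ for $d\ge1$. Equivalently,
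$$\phi(d)=1+d-(1-\sqrt d)_+^2. \tag{3}$$

The second derivative of $\phi$ jumps at $d=1$. Hence $m$ closely spaced demand points create a narrow band of unit circles, across which their sum is approximately a cubic polynomial plus a periodic ripple. We place three further demand points at each of $k$ places along the band. They cancel the cubic polynomial there and confine the facility in the direction of the band. The same ripple then produces local minima at all $k$ places.

### 3.1 Three demand points

For a triple $P=(P_1,P_2,P_3)$ of points in the $(s,t)$ plane, none at the origin, define
$$g(s,t)=\sum_{\nu=1}^3 2\,|(s,t)-P_\nu|^{1/2},\qquad J(P)=(g_s,\,g_{ss},\,g_{sss},\,g_t,\,g_{st})(0,0).$$

**Lemma 2** *There are constants $\gamma,c_0>0$, a closed ball $\mathcal B\subset\mathbb R^5$ of positive radius centered at $(0,0,\gamma,0,0)$, and a continuous map $y\mapsto P(y)$ on $\mathcal B$ with $J(P(y))=y$. The three points of $P(y)$ are distinct, their distances from the origin lie in $[1/2,2]$, and $g_{tt}(0,0)\ge c_0$.*

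*Proof* Consider a point at distance $r$ from the origin, in a direction that makes cosine $\beta$ with the $s$ axis. Expanding $2(r^2-2\beta rs+s^2)^{1/4}$ shows that its contributions to $g_s,g_{ss},g_{sss}$ at the origin are
$$-\beta r^{-1/2},\qquad \left(1-\tfrac32\beta^2\right)r^{-3/2},\qquad \left(\tfrac92\beta-\tfrac{21}4\beta^3\right)r^{-5/2}.$$
Let $\beta\in(0.6,0.61)$ be the root of $4\beta^3+3\beta^2=2$, and put $r=4\beta^2$. Let $P^*$ consist of $(-1,0)$ and $(r\beta,\pm r\sqrt{1-\beta^2})$. At the origin,
$$g_s=1-1=0,\qquad g_{ss}=\frac{2-3\beta^2-4\beta^3}{8\beta^3}=0,$$
$$\gamma:=g_{sss}=\tfrac34+2\left(\tfrac92\beta-\tfrac{21}4\beta^3\right)r^{-5/2}>0 .$$
Derivatives of odd order in $t$ vanish by symmetry. The Laplacian of $2\sqrt d$ is $d^{-3/2}/2$, so $g_{tt}>0$.

The derivatives of $J$ along five deformations of $P^*$ are as follows, up to sign.

| Deformation | Derivative of $J$ |
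|---|---|
| Move $(-1,0)$ along the $s$ axis | $(\tfrac12,*,*,0,0)$ |
| Translate in $s$ | $(0,\gamma,*,0,0)$ |
| Dilate about the origin | $(0,0,\tfrac52\gamma,0,0)$ |
| Translate in $t$ | $(0,0,0,g_{tt},*)$ |
| Rotate about the origin | $(0,0,0,0,g_{tt})$ |

These vectors are independent. The implicit function theorem gives a continuous right inverse of $J$ near $J(P^*)$. The other properties hold by continuity if $\mathcal B$ is small. □

### 3.2 The lower bound

Let $B(x)=x(x-\frac12)(x-1)$ be the third Bernoulli polynomial.

**Lemma 3** *For $-1\le x\le m$,*
$$3\sum_{j=0}^{m-1}(x-j)_+^2=x^3+\tfrac32x^2+\tfrac12x-B(\{x\}).$$

*Proof* Since $B(x+1)-B(x)=3x^2$ and $B(0)=B(1)=0$, the sum telescopes to $B(x+1)-B(\{x\})$. □

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $k,m\ge1$ and $n=3k+m$. There are $n$ distinct demand points of unit weight in a disc of radius 2 for which the acceleration–deceleration objective has $k(m+1)$ disjoint basins of depth $cn^{-16}$. These basins lie in the disc and contain no demand point. In particular, for every $n\ge4$ there can be at least $n^2/12$ such basins.*

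*Proof* Put $\eta=\kappa n^{-8}$, where $\kappa$ is a small absolute constant chosen last. All implied constants are independent of $k$, $m$ and $\kappa$.

*Step 1: The demand points.* Place $m$ demand points at $A_j=(-j\eta,0)$ for $0\le j<m$. For $1\le l\le k$ let
$$\theta_l=\frac{l}{2k},\qquad Z_l=(\cos\theta_l,\sin\theta_l),\qquad a_l=\eta\cos\theta_l,\qquad \sigma_l=(2\gamma a_l)^{2/5}.$$
Then $\frac34\eta^2\le a_l^2\le\eta^2$, and $\sigma_l$ is of order $\eta^{2/5}$. The distances between the points $Z_l$ lie in $[1/n,1/2]$.

Near $Z_l$ use orthonormal coordinates $(s,t)$ with origin $Z_l$ and with the $s$ axis pointing toward $A_0$. In these coordinates place three demand points at $\sigma_lP(y_l)$, where $y_l\in\mathcal B$ is to be determined. Let $\Omega_l$ be the rectangle $|s|\le ma_l$, $|t|\le\eta$.

For small $\kappa$, the rectangle $\Omega_l$ lies within distance $\sigma_l/4$ of $Z_l$. Its distances to the points of the other triples lie in $[1/(2n),1]$. By (3), on each $\Omega_l$ we have $F=S+K$, where
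$$S(X)=\sum_j\bigl(1+|X-A_j|\bigr)+\sum_{A\text{ in a triple}}2|X-A|^{1/2},\qquad K(X)=-\sum_j\bigl(1-|X-A_j|^{1/2}\bigr)_+^2 .$$
From now on we drop the index $l$ from $a_l$ and $\sigma_l$.

*Step 2: The ripple.* On $\Omega_l$,
$$1-|X-A_j|=s-ja+O(m^2\eta^2),\qquad |s-ja|\le2m\eta.$$
Also $(1-\sqrt d)_+^2=\frac14(1-d)_+^2+O(|1-d|^3)$ near $d=1$. Therefore $K=-\frac14\sum_j(s-ja)_+^2+O(m^4\eta^3)$. By Lemma 3, for $-a\le s\le ma$,
$$K=-\left(\frac{as}{24}+\frac{s^2}{8}+\frac{s^3}{12a}\right)+\frac{a^2}{12}B(\{s/a\})+O(m^4\eta^3). \tag{4}$$

*Step 3: Cancelling the polynomial.* We choose $y_1,\dots,y_k$ so that at every $Z_l$,
$$(S_s,S_{ss},S_{sss},S_t,S_{st})=\left(\frac a{24},\frac14,\frac1{2a},0,0\right). \tag{5}$$
The $l$th triple contributes $\sigma^{1/2}g(s/\sigma,t/\sigma)$ to $S$. Let $S^{(l)}$ be the sum of the remaining terms of $S$. For $1\le i\le4$, the derivatives of $S^{(l)}$ of order $i$ are $O(n\cdot n^{i-1/2})$ on $\Omega_l$. After multiplication by $\sigma^{i-1/2}$ they are
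$$O\bigl(n(n\sigma)^{i-1/2}\bigr)=O(n^{3/2}\sigma^{1/2})=O(\kappa^{1/5}). \tag{6}$$
Multiply each equation of order $i$ in (5) by $\sigma^{i-1/2}$. Since $\sigma^{5/2}/(2a)=\gamma$, the system becomes
$$y_l=\left(\frac{\sigma^{1/2}a}{24},\frac{\sigma^{3/2}}4,\gamma,0,0\right)-E_l(y_1,\dots,y_k),\qquad 1\le l\le k,$$
where $E_l$ is continuous and is $O(\kappa^{1/5})$ by (6). For small $\kappa$ the right-hand sides map $\mathcal B^k$ into itself. Brouwer's fixed point theorem gives a solution.

*Step 4: The basins.* By Lemma 2 and (6),
$$H:=S_{tt}(Z_l)\ge \tfrac12c_0\sigma^{-3/2}.$$
On $\Omega_l$, the third derivatives of $S$ are $O(\sigma^{-5/2})=O(1/\eta)$ and the fourth derivatives are $O(\sigma^{-7/2})$. Taylor's formula and (5) give
$$S=S(Z_l)+\frac{as}{24}+\frac{s^2}{8}+\frac{s^3}{12a}+\frac H2t^2+O(m^2\eta|t|)+O(m^4\eta^4\sigma^{-7/2}). \tag{7}$$
The first error term collects the cubic terms that contain $t$. By the inequality between the arithmetic and geometric means, it is at most $\frac H4t^2+O(m^4\eta^2\sigma^{3/2})$ in absolute value. Because $\eta^2$ is of order $\sigma^5$, the second error term and the error in (4) are also $O(m^4\eta^2\sigma^{3/2})$. Moreover $m^4\sigma^{3/2}=O(\kappa^{3/5})$. Adding (4) and (7), we find an absolute constant $C$ such that, for $-a\le s\le ma$ and $|t|\le\eta$,
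$$F(s,t)-S(Z_l)\ \ge\ \frac{a^2}{12}B(\{s/a\})+\frac H4t^2-C\kappa^{3/5}\eta^2,$$
$$F(s,0)-S(Z_l)\ \le\ \frac{a^2}{12}B(\{s/a\})+C\kappa^{3/5}\eta^2 .$$

For $i=-1,0,\dots,m-1$, let $U_{li}$ be the rectangle $i+\frac12<s/a<i+1$, $|t|<\eta$. On two of its sides $B(\{s/a\})=0$. On the other two, $Ht^2/4\ge\eta^2$ for small $\kappa$, which exceeds $\frac{a^2}{12}|B(\{s/a\})|$. Thus
$$F-S(Z_l)\ge-C\kappa^{3/5}\eta^2\quad\text{on }\partial U_{li}.$$
Since $B(3/4)=-3/64$, at the center of $U_{li}$ we have
$$F-S(Z_l)\le-\frac{a^2}{256}+C\kappa^{3/5}\eta^2.$$
For small $\kappa$, each $U_{li}$ is therefore a basin of depth $\eta^2/512$. These $k(m+1)$ rectangles are disjoint and contain no demand point.

Finally, let $k$ be an integer nearest to $(n+1)/6$. Then $k(n+1-3k)\ge(n+1)^2/12-3/4\ge n^2/12$ for $n\ge4$. □

For $n=10{,}000$ the theorem gives $8{,}335{,}000$ local minima in addition to the $10{,}000$ at the demand points.

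### 3.3 The upper bound

We now show that Theorem 1 is nearly best possible. Counting features of a given depth through piecewise polynomial approximation is an idea of Yomdin (1985).

**Theorem 2** *Let the demand points lie in a square of side $L\ge1$, and let the weights be real with $\sum|w_i|\le W$. Put $\Lambda=\log(2L+LW/\delta)$. The number of disjoint basins of depth $\delta$ in the square is $O(n^2\Lambda^3)$ for the acceleration–deceleration objective, and $O(n\Lambda^3)$ for $F=\sum w_id_i$.*

*Proof* Let $a_0=\min\{1/2,\ \delta^2/(512W^2)\}$. Starting with the given square, split a square of side $a$ into four whenever $a>a_0$ and some demand point is within distance $4a$ of its center. There are $O(\Lambda)$ levels with $O(n)$ splits each, so we end with $O(n\Lambda)$ squares.

Overlay the unit circles about the demand points. The resulting subdivision has $O(n^2\Lambda)$ vertices, edges and faces. For $F=\sum w_id_i$ we omit the circles, and the count is $O(n\Lambda)$.

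We claim that on the closure of each face, $F$ is within $\delta/8$ of a polynomial of degree at most $q=O(\Lambda)$. If the square containing the face has side $a\le a_0$, a constant will do. Indeed, both functions of the distance satisfy $|\phi(d)-\phi(d')|\le2|d-d'|^{1/2}$ when $|d-d'|\le1$.

Otherwise each demand point is at a distance $D>4a$ from the center $X_0$ of the square. Its squared distance $u$ extends to complex points $X_0+\zeta$. For $|\zeta|\le3a/2$,
$$|u-D^2|\le2D|\zeta|+|\zeta|^2<D^2 .$$
Hence $u^{1/2}$ and $u^{1/4}$ are holomorphic and $O(L)$ on this ball. The square lies in the ball of half the radius. By Cauchy's estimates, Taylor polynomials of degree $q$ approximate both functions on the square with error $O(L2^{-q})$. On a face, each $\phi(d_i)$ is given by a single formula, and the claim follows.

Add a small generic linear function to each polynomial. For each face $\Gamma$ we obtain a polynomial $\Pi_\Gamma$ within $\delta/4$ of $F$ on $\overline\Gamma$. It has only nondegenerate critical points, by Sard's theorem, and it is nonconstant on every edge. It therefore has at most $q^2$ critical points, by Bézout's theorem, and its restriction to an edge has at most $2q$.

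Given a basin $U$ of depth $\delta$, minimize $\Pi_\Gamma(X)$ over all pairs $(\Gamma,X)$ with $X\in\overline\Gamma\cap\overline U$. A minimizing pair satisfies $F(X)\le\min_{\overline U}F+\delta/2$, so $X\in U$. Thus $X$ is a local minimum of $\Pi_\Gamma$ on $\overline\Gamma$. It is a vertex, a critical point of $\Pi_\Gamma$ along an edge of $\Gamma$, or a critical point of $\Pi_\Gamma$. Each edge borders at most two faces, so the number of such points is $O(q^2)$ times the size of the subdivision. Disjoint basins give different points. □

For unit weights, bounded $L$ and $\delta=cn^{-16}$, the worst case number of basins thus lies between $n^2/12$ and $O(n^2\log^3n)$.

## 4 Huff competitive location

The problem is to maximize
$$F(X)=\sum_{i=1}^n\frac{b_i}{1+h_id_i(X)^\lambda},\qquad b_i,h_i>0. \tag{8}$$
We allow demand points to share a site. They then represent classes of customers who rate the new facility differently. We assume $\lambda>2$, a range that includes the estimates reported by Huff (1963).

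### 4.1 Quadratically many global maxima

Demand points at the origin will create $k$ circular ridges. A regular $m$-gon will raise $m$ peaks on each ridge.

**Lemma 4** *Let $m\ge3$ and $\omega=e^{2\pi\mathrm i/m}$. There are $b_0,h_0,c_1>0$ such that*
$$G(z)=\sum_{l=1}^m \frac{b_0}{1+h_0|z-\omega^l|^\lambda}$$
*satisfies, for all small $r>0$ and all $\theta$,*
$$G(r)-G(0)=r^2+O(r^3),\qquad G(re^{\mathrm i\theta})\le G(r)-c_1r^m(1-\cos m\theta). \tag{9}$$

*Proof* Apply Lemma 1 with $R=1$ and $\psi(t)=1/(1+h_0t^{\lambda/2})$. As $h_0\to\infty$, the function $h_0\psi$ tends to $t^{-\lambda/2}$ uniformly in a complex neighborhood of 1. For this limit, (1) gives $c_{11}>0$ and $c_{m0}>0$. Fix $h_0$ large enough that the same holds for $\psi$, and put $b_0=1/(mc_{11})$.

By (2) with $j=0$,
$$G(re^{\mathrm i\theta})=c_{11}^{-1}\sum_{m\mid p-q}c_{pq}r^{p+q}\cos(p-q)\theta .$$
This gives the first assertion. Since $0\le1-\cos jm\theta\le j^2(1-\cos m\theta)$, it also gives
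$$G(r)-G(re^{\mathrm i\theta})=r^m(1-\cos m\theta)\bigl(2c_{m0}/c_{11}+O(r)\bigr),$$
which implies the second. □

**Theorem 3** *Let $\lambda>2$, $k\ge1$ and $m\ge3$. There is an instance of (8) with $m$ demand points at the vertices of a regular polygon and $k$ at its center that has exactly $km$ global maxima in the plane. All are nondegenerate and lie inside the polygon. In particular, for $n\ge5$ there can be $\lfloor n^2/4\rfloor$ global maxima.*

*Proof* The function $\xi^2-\xi^\lambda$ has a unique maximizer $\xi^*$ on $[0,\infty)$. It lies in $(0,1)$ and is nondegenerate. Let $\mu>0$ be the maximum value, and put
$$\alpha=\tfrac12(1-2^{2-\lambda}),\qquad \xi_0=\sqrt{\alpha\mu/2}<\xi^*.$$
Take $G$ from Lemma 4. Fix $r_*>0$ so that, for $0<r\le r_*$, the inequality in (9) holds and $G(r)-G(0)\le(1+\alpha)r^2$.

For small $\tau>0$ put $r_j=\tau^{k+1-j}$, $1\le j\le k$. Fix $b_k>\max\{mb_0,\,r_*^2/\alpha\}$. For $j<k$ let $b_j=y_jr_{j+1}^2$, where $y_j\in[\mu/2,2\mu]$ is to be determined. Place $k$ demand points at the origin, with parameters $b_j$ and $h_j=r_j^{2-\lambda}/b_j$. Then
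$$F(z)-F(0)=G(z)-G(0)-\sum_{j=1}^kT_j(|z|),\qquad \frac{r^2}{T_j(r)}=\Bigl(\frac{r_j}{r}\Bigr)^{\lambda-2}+\frac{r^2}{b_j}. \tag{10}$$
Write $f(r)=F(r)-F(0)$ and $I_j=[\xi_0r_j,2r_j]$. All estimates below are uniform in $y=(y_1,\dots,y_{k-1})$.

*Step 1: Outside the intervals $I_j$.* Suppose $2r_j\le r\le r_*$ and $r^2\le\alpha b_j$. By (10),
$$T_j(r)\ge\frac{r^2}{2^{2-\lambda}+\alpha}=\frac{r^2}{1-\alpha}>(1+\alpha)r^2,$$
so $f(r)<0$. This covers the gaps $[2r_j,\xi_0r_{j+1}]$ and the interval $[2r_k,r_*]$. For $r\le\xi_0r_1$ we have $f(r)\le(1+\alpha)\xi_0^2r_1^2<\mu r_1^2/2$.

For $|z|\ge r_*$ we have $T_k(|z|)\ge T_k(r_*)$, and $T_k(r_*)\to b_k$ as $\tau\to0$. Since $b_k>mb_0\ge\sup G$, it follows that $F(z)<F(0)$ there for small $\tau$.

*Step 2: Inside the intervals.* By (10),
$$r_j^{-2}T_i(r_j\xi)=\Bigl[(r_i/r_j)^{\lambda-2}\xi^{-\lambda}+r_j^2/b_i\Bigr]^{-1}.$$
As $\tau\to0$, this converges in $C^2[\xi_0,2]$ to $\xi^\lambda$ if $i=j$, to $y_{j-1}$ if $i=j-1$, and to 0 otherwise. Since $G$ is analytic at the origin, (9) yields
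$$r_j^{-2}f(r_j\xi)\longrightarrow\xi^2-\xi^\lambda-y_{j-1}\quad\text{in }C^2[\xi_0,2],$$
where $y_0=0$. For small $\tau$, then, $f$ has a unique maximizer $\rho_j$ on $I_j$. It is interior and $f''(\rho_j)<0$. The value $v_j=f(\rho_j)$ is continuous in $y$, and $v_j/r_j^2\to\mu-y_{j-1}$.

*Step 3: Equalizing the heights.* For $k\ge2$ consider the continuous map
$$y\longmapsto\Bigl(y_{j-1}+\frac{v_j-v_1}{r_j^2}\Bigr)_{j=2}^k .$$
It converges uniformly to the constant $(\mu,\dots,\mu)$, so for small $\tau$ it maps $[\mu/2,2\mu]^{k-1}$ into itself. At a fixed point, $v_1=\dots=v_k$. This common value exceeds $\mu r_1^2/2$.

By Step 1, (9) and rotational symmetry, the global maxima of $F$ are exactly the points $\rho_j\omega^l$. At each of them $F_{rr}<0$, $F_{\theta\theta}<0$ by (9), and $F_{r\theta}=0$ by reflection symmetry. They are therefore nondegenerate. For the last assertion take $m=\lceil n/2\rceil$. □

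Nondegenerate maxima persist when the central demand points are moved slightly apart. We thus get instances with distinct sites and $\lfloor n^2/4\rfloor$ local maxima whose values are arbitrarily close to the optimum.

When $\lambda$ is an even integer, $F$ is a quotient of polynomials of degree at most $\lambda n$. By Bézout's theorem it has at most $(2\lambda n)^2$ nondegenerate critical points. For each even $\lambda\ge4$, the largest possible number of nondegenerate global maxima is therefore $\Theta(n^2)$.

### 4.2 The number of BTST iterations

Drezner (2007, Sects. 3.5 and 4.3) writes each term of (8) as $\phi_1-\phi_2$ with $\phi_2(d)=bhd^\lambda$. Let $[d_{\min},d_{\max}]$ be the range of the distance on a triangle $T$. The function $\phi_1$ is replaced by its chord over this interval, and $\phi_2$ by its tangent at the midpoint $d_c$. The bound $\mathrm{UB}(T)$ is at least the maximum on $T$ of the resulting sum.

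**Corollary 1** *Fix an instance of Theorem 3 with $\lfloor n^2/4\rfloor$ global maxima and optimal value $F^*$. Fix a triangulation of its convex hull with no demand point inside a triangle. Suppose there are $c,p>0$ such that*
$$\mathrm{UB}(T)\ge F^*+c\,(\operatorname{diam}T)^p \tag{11}$$
*for every triangle of the subdivision process that contains a global maximum. Then, for any order of selecting triangles, BTST performs at least*
$$\frac{\lfloor n^2/4\rfloor}{p}\log_2\frac1\epsilon-C$$
*iterations, where $C$ does not depend on $\epsilon$. The bounds of Drezner (2007) satisfy (11) with $p=2$.*

*Proof* The best value found never exceeds $F^*$. Hence a triangle containing a global maximum must be split if $c(\operatorname{diam}T)^p>\epsilon F^*$. Each maximum thus gives a nested chain of $p^{-1}\log_2(1/\epsilon)-O(1)$ split triangles. Below a fixed level no triangle contains two maxima, so from that level on the chains are disjoint.

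For the last assertion, write $\phi_1=b\,(u+1/(1+u))$ with $u=hd^\lambda$. This shows that $\phi_1''>0$ for $d>0$, and clearly $\phi_2''>0$. Consider the term of one vertex of the polygon. On small triangles containing a maximum, both second derivatives are at least some $\nu>0$. At any point of such a triangle, the term is overestimated by at least
$$\frac\nu2\bigl[(d-d_{\min})(d_{\max}-d)+(d-d_c)^2\bigr]=\frac\nu8(d_{\max}-d_{\min})^2 .$$
The difference $d_{\max}-d_{\min}$ is at least twice the inradius of $T$. The inradius is at least a constant times $\operatorname{diam}T$, since the triangles have finitely many shapes. No term is underestimated, so (11) holds for small triangles. On the finitely many larger ones the overestimate is positive by strict convexity, and it suffices to decrease $c$. □

Raising the order of the bounds from 2 to any fixed $p$ therefore leaves the factor $n^2$ in place, even though all optima are nondegenerate.

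## 5 Weber problem with some negative weights

Here $F=\sum w_i\phi(d_i)$ with real weights and $\phi(d)=\psi(d^2)$. The Weber problem is the case $\psi(t)=t^{1/2}$. We first construct a polynomial with many basins by joining simple pieces at separated scales, in the manner of patchworking (Viro 2006). We then reproduce it with two rings of demand points.

**Lemma 5** *Some real linear combination of the functions $\operatorname{Re}z^{3l}$ and $|z|^2\operatorname{Re}z^{3l}$, $1\le l\le k$, has $3k(k+1)/2$ disjoint basins.*

*Proof* Let $Q_l(z)=(|z|^2-1)\operatorname{Re}z^{3l}$. This function is negative in $3l$ sectors of the unit disc and vanishes on their boundaries. It therefore has $3l$ disjoint basins whose closures lie in $0<|z|<1$.

For small $\rho>0$ put
$$\Pi(z)=\sum_{i=1}^k\rho^{e_i}Q_i(\rho^iz),\qquad e_i=-\tfrac32i^2-i .$$
For $|\zeta|\le1$, the quantity $Q_i(\rho^{i-l}\zeta)$ is $O(\rho^{3i(i-l)})$ if $i>l$ and $O(\rho^{-(3i+2)(l-i)})$ if $i<l$. In both cases
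$$\rho^{e_i-e_l}Q_i(\rho^{i-l}\zeta)=O\bigl(\rho^{\,|i-l|(3|i-l|/2-1)}\bigr)=O(\rho^{1/2}).$$
Hence $\rho^{-e_l}\Pi(\rho^{-l}\zeta)\to Q_l(\zeta)$ uniformly on the unit disc. For small $\rho$, the basins of $Q_l$ enlarged by the factor $\rho^{-l}$ are basins of $\Pi$, and those belonging to different $l$ are disjoint. □

**Theorem 4** *Let $\psi$ be real analytic on an open interval in $(0,\infty)$. Suppose that no nontrivial linear combination of $\psi$ and $\chi=\psi'+t\psi''$ is a polynomial there. For every $k\ge1$ there are $n=12k+6$ distinct demand points and real weights for which $F$ has $(n^2-36)/96$ disjoint basins inside the convex hull of the demand points.*

*Proof* By hypothesis, $\psi^{(j)}$ and $\chi^{(j)}$ are linearly independent for every $j$. Therefore
$$\psi^{(j)}(R_1^2)\chi^{(j)}(R_2^2)-\psi^{(j)}(R_2^2)\chi^{(j)}(R_1^2)$$
is an analytic function of $(R_1,R_2)$ that does not vanish identically. Choose radii at which it is nonzero for all $j=3,6,\dots,3k$. Put $N=6k+3$, and place the demand points at $R_1\omega^l$ and $R_2\omega^l$, where $\omega=e^{2\pi\mathrm i/N}$.

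For these $j$ we have $N-j\ge j+3$. On either ring, the function (2) thus equals
$$c_{j0}\operatorname{Re}z^j+c_{j+1,1}|z|^2\operatorname{Re}z^j+O(|z|^{j+3}).$$
By (1) and the choice of the radii, suitable weights on the two rings give objective functions
$$U_j=\operatorname{Re}z^j+O(|z|^{j+3}),\qquad V_j=|z|^2\operatorname{Re}z^j+O(|z|^{j+3}).$$
As $\tau\to0$, the functions $\tau^{-j}U_j(\tau z)$ and $\tau^{-j-2}V_j(\tau z)$ converge to $\operatorname{Re}z^j$ and $|z|^2\operatorname{Re}z^j$, uniformly on bounded sets. Taking linear combinations, we obtain objectives $F_\tau$ with $F_\tau(\tau z)\to\Pi(z)$, where $\Pi$ is the polynomial of Lemma 5. For small $\tau$, $F_\tau$ has $3k(k+1)/2=(n^2-36)/96$ disjoint basins near the origin. □

For the Weber problem $\psi=t^{1/2}$ and $\chi=t^{-1/2}/4$, so the theorem applies. The weights in the proof sum to zero. Increasing them slightly keeps the basins and ensures that a global minimum exists. The theorem also applies to $\phi(d)=1/d^2$ with weights of both signs. Some hypothesis on $\psi$ is needed, as $\phi(d)=d^2$ shows.

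## 6 Discussion of results

These are worst case examples, and they do not conflict with the good performance of BTST on random instances reported by Drezner (2007). The minima in Theorems 1 and 4 are local, and we do not claim that they are close to globally optimal.

Theorem 2 separates these two examples. In a region of bounded size, with weights of polynomially bounded total size, the Weber problem has only $O(n\log^3n)$ basins of inverse polynomial depth. Almost all the basins of Theorem 4 must therefore be shallower than that. The acceleration–deceleration problem has quadratically many basins of inverse polynomial depth, because of the jump in the second derivative. For neither problem do we prove an upper bound that is independent of the depth.

Theorem 3 uses $\lambda>2$ in an essential way. For $\lambda\le2$ the terms placed at the origin are convex functions of $r^2$, and the ridges disappear. We leave open whether the Huff problem with $\lambda=2$, or the obnoxious facility problem with positive weights, can have a superlinear number of local optima.

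## 7 Conclusions

Three of the test problems for the BTST method can have quadratically many optima. For the acceleration–deceleration problem this raises the known count from $n$ to more than $n^2/12$, which is the right order up to logarithmic factors for minima of inverse polynomial depth in a bounded region. For the Huff problem with $\lambda>2$ and shared sites, quadratically many optima can be global. On those instances, bounds of any fixed order in the sense of (11) still require $\Omega(n^2\log(1/\epsilon))$ iterations as $\epsilon\to0$.
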